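# Smoothed Complexity of Mixed Integer Concave Minimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of function evaluations needed for mixed integer concave minimization when the linear costs are slightly random. The concave term is any $K$-Lipschitz function of $m$ variables, not necessarily smooth or separable. Only the unit costs of these $m$ variables are perturbed, by noise of width $\sigma$. Without noise, accuracy $\epsilon$ can require of the order of $\epsilon^{-m/2}$ evaluations. With noise, the inner-approximation algorithm of Sinha, Das, Anand and Jayaswal, started from an enlarged box, converges linearly. Its expected number of iterations is of the order of $(CK/\sigma)^{m/2}\log(1/\epsilon)$, whatever the constraints, and no method does better apart from the absolute constant $C$. If the $m$ variables are integer, the algorithm stops at an exact optimum after logarithmically many expected iterations. A second algorithm attains the same rate, up to a factor depending on $m$, without additional binary variables. We apply it to the concave production-transportation problem. This problem is shown to be W[1]-hard in the number of sources, even with square-root costs. After perturbation, it is solved exactly in expected time linear in the number of destinations, for every fixed number of sources.

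## 1. Introduction

Economies of scale produce concave costs in production planning, facility location, network design and resource allocation. The resulting problems have many local minima. They are nevertheless often solved to very high accuracy, and explaining this requires an analysis that goes beyond the worst case.

Exact methods go back to the cuts of Tuy (1964), the branch-and-bound scheme of Falk and Soland (1969), and the underestimators of Falk and Hoffman (1976). More recently, Sinha et al. (2022) proposed the inner-approximation (IA) algorithm. It replaces the concave function by its concave interpolant on a set of sample points, solves the resulting mixed integer program (MIP), and adds the solution to the sample. They found it faster than several customized methods, but gave no bound on the number of iterations. Worst-case guarantees for other methods involve powers of $1/\epsilon$. Vavasis (1992) solves a quadratic program with $m$ concave directions through a number of convex programs proportional to $\epsilon^{-m/2}$. Pirani (2026) bounds the iterations of a cutting-plane method for difference-of-convex programs by packing numbers at scale $\sqrt\epsilon$.

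Two lines of work give better bounds. Studies of the cluster problem (Du and Kearfott, 1994; Wechsung et al., 2014) show that branch-and-bound retains few boxes near a nondegenerate minimum, provided that the functions are smooth and the bounds are accurate to second order. Smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006) assumes instead that arbitrary data are subject to a little noise. The closest study to ours is that of Kelner and Nikolova (2007), who randomly perturb the subspace on which a low-rank quasi-concave function depends and count the vertices of a projected polytope; see also Röglin and Teng (2009). The first line of work needs regularity that is hard to verify. In the second, the size of the problem is raised to a power that grows with $m$.

In this paper, we remove both limitations. Let $m$ variables, each in $[0,U]$, enter a $K$-Lipschitz concave function, and let their unit costs receive noise of density at most $\sigma^{-m}$. All other data are arbitrary. We prove that the expected number of IA iterations is at most
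$$
(CK/\sigma)^{m/2}\log_2(2KU/\epsilon),
$$
where $C$ is an absolute constant. The bound does not depend on the constraints or on the remaining variables. If the $m$ variables are integer, an exact optimum is reached with $\log_2(2U)$ as the last factor. We also prove that every method needs at least $\frac1{36}(K/8\sigma)^{m/2}\log_2(\sigma U/16\epsilon)$ evaluations on one quadratic instance. Thus, after perturbation, the general problem needs essentially no more evaluations than a nondegenerate quadratic one. For the production-transportation problem, we show that the exponent of the running time must grow with the number of sources in the worst case, under standard complexity assumptions, and that perturbation makes the time linear in the number of destinations.

The proof counts near-optimal points using the regions of Macbeath (1952), whose overlap properties are classical (Ewald et al., 1970; Bárány and Larman, 1988). The reciprocity between the volumes of primal and dual regions was used for polytope approximation by Arya et al. (2019). We combine these ideas with an $L^2$ inequality for approximate subdifferentials, proved by complex interpolation in the manner of Stein (1956).

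Section 2 describes the IA algorithm and proves the upper and lower bounds. Section 3 treats low-rank problems, for which the cost of an iteration also matters. Section 4 covers the production-transportation problem, and Section 5 concludes.

## 2. Algorithm Description

The problems under study have the form
$$
\begin{aligned}
\min_{x,y}\quad & f_0(x,y)+\phi(y)+\xi^Ty\\
\text{subject to}\quad & g_i(x,y)\le 0, && i=1,\dots,I,\\
& 0\le y_k\le U, && k=1,\dots,m,
\end{aligned}
\tag{1}
$$
where $f_0$ and the $g_i$ are finite convex functions and any of the variables may be integer. The feasible set is nonempty and compact. Let $Y$ be its projection on $y$, and let $f(y)$ be the least feasible value of $f_0(\cdot,y)$. The optimal value is
$$
v=\min_{y\in Y}\; f(y)+\phi(y)+\xi^Ty. \tag{2}
$$
Our bounds on iterations and evaluations use only that $Y\subseteq[0,U]^m$ is compact and that $f$ is lower semicontinuous.

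We make two assumptions.

1. The function $\phi$ is concave, and $|\phi(y)-\phi(y')|\le K\|y-y'\|_1$.
2. The vector $\xi$ is drawn after $Y$, $f$ and $\phi$ are fixed, from a density on $[-K,K]^m$ that is at most $\sigma^{-m}$.

For example, the $\xi_k$ may be independent and uniform on $[-\sigma/2,\sigma/2]$. The second assumption forces $\sigma\le 2K$. Our algorithms are deterministic, are given $\xi$, and do not need to know $\sigma$.

We regard $\phi$ as defined on all of $\mathbb R^m$, which costs nothing. The function $\max_{y'\in[0,U]^m}\{\phi(y')-K\|y-y'\|_1\}$ is a concave $K$-Lipschitz extension. The maximum is attained at the point of the box nearest to $y$, so it takes one evaluation inside the box.

For a sample $S=\{z^1,\dots,z^\tau\}$, the inner approximation of $\phi$ is
$$
\hat\phi(y|S)=\max_{\mu\ge0}\Big\{\sum_j\mu_j\phi(z^j):\ \sum_j\mu_j=1,\ \sum_j\mu_jz^j=y\Big\}. \tag{3}
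$$
Sinha et al. (2022) minimize $f(y)+\hat\phi(y|S)+\xi^Ty$ by replacing (3) with its Karush–Kuhn–Tucker conditions. This gives a convex MIP with one extra binary variable per sample point. Their method is stated below with an absolute tolerance. Ties may be broken arbitrarily.

> **Algorithm 1 (IA algorithm).** Choose an initial set $S_1$. For $t=1,2,\dots$:
>
> 1. Let $y^t$ minimize $f(y)+\hat\phi(y|S_t)+\xi^Ty$ over $Y$, and let $LB_t$ be the minimum.
> 2. Set $UB_t=f(y^t)+\phi(y^t)+\xi^Ty^t$.
> 3. If $UB_t-LB_t\le\epsilon$, stop. Otherwise set $S_{t+1}=S_t\cup\{y^t\}$.

### 2.1 The Initial Set

We need a bound on the slopes of $\hat\phi$. Theorem 2 of Sinha et al. (2022) states that $\hat\phi$ inherits the Lipschitz constant of $\phi$, but this fails for $m\ge2$. Take $\phi(y)=-(y_1-\frac12)^2-y_2^2$, and sample the corners of $[0,1]^2$ together with $(\frac12,\eta)$. Then $\hat\phi(\frac12,0)=-\frac14$ and $\hat\phi(\frac12,\eta)=-\eta^2$, so the slope is unbounded as $\eta\to0$.

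We therefore let $S_1$ consist of the $2^m$ corners of the larger box $\Omega=[-U,2U]^m$.

**Theorem 1.** *Let $S$ be finite with $S_1\subseteq S\subset\Omega$. Then $\hat\phi(\cdot|S)$ is concave and polyhedral on $\Omega$, equals $\phi$ on $S$, and satisfies $0\le\phi-\hat\phi\le3KmU$. Every supergradient $\beta$ of $\hat\phi$ at a point of $[0,U]^m$ satisfies $\|\beta\|_1\le3Km$.*

*Proof.* The value of (3) is concave and polyhedral in $y$. It is at most $\phi(y)$ by Jensen's inequality, and taking $\mu$ to be a unit vector gives equality on $S$. Both functions take values between $\min_\Omega\phi$ and $\max_\Omega\phi$, which differ by at most $3KmU$. Finally, $y'=y-U\operatorname{sign}(\beta)$ lies in $\Omega$, so $U\|\beta\|_1\le\hat\phi(y|S)-\hat\phi(y'|S)\le3KmU$. ∎

In particular, $LB_t\le v\le UB_t$. The multiplier of $\mu_j\ge0$ in (3) equals $\hat\phi(y|S)+\beta^T(z^j-y)-\phi(z^j)$ for a supergradient $\beta$. Hence $9KmU$ is a valid BigM for these multipliers.

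### 2.2 Convergence Results

For a convex function $h:\mathbb R^m\to\mathbb R$ with conjugate $h^*$, write
$$
s_h(y,p)=h(y)+h^*(p)-p^Ty\ \ge 0 .
$$
This is the amount by which $y$ fails to minimize $h(\cdot)-p^T(\cdot)$. We first bound how often it can be small.

**Theorem 2.** *For every convex $h:\mathbb R^m\to\mathbb R$, every $\delta>0$, and all nonnegative $a,b\in L^2(\mathbb R^m)$,*
$$
\iint \mathbf 1[s_h(y,p)\le\delta]\,a(y)\,b(p)\,dy\,dp\ \le\ \Big(\frac{4\pi e\delta}{m}\Big)^{m/2}\|a\|_2\|b\|_2 .
$$

*Proof.* By monotone convergence, we may assume that $a$ and $b$ are bounded with bounded supports, and that $h^*$ is bounded where $b\neq0$. Then
$$
J(\zeta)=\iint e^{-\zeta s_h(y,p)}a(y)b(p)\,dy\,dp
$$
is an entire function. It is bounded on $\operatorname{Re}\zeta\ge0$, because $s_h\ge0$. For real $\theta\ne0$,
$$
J(i\theta)=\iint \big(a(y)e^{-i\theta h(y)}\big)\big(b(p)e^{-i\theta h^*(p)}\big)e^{i\theta p^Ty}\,dy\,dp .
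$$
Plancherel's theorem and the Cauchy–Schwarz inequality give $|J(i\theta)|\le(2\pi/|\theta|)^{m/2}\|a\|_2\|b\|_2$.

Thus $\zeta^mJ(\zeta)^2$ has modulus at most $(2\pi)^m\|a\|_2^2\|b\|_2^2$ on the imaginary axis, and grows at most polynomially in the right half-plane. By the Phragmén–Lindelöf principle, the same bound holds throughout that half-plane. Take $\zeta=m/(2\delta)$ and use $\mathbf 1[s_h\le\delta]\le e^{m/2}e^{-\zeta s_h}$. ∎

Next, define
$$
M_h(y,\delta)=\{u:\ h(y+u)+h(y-u)-2h(y)\le\delta\}.
$$
This is a Macbeath region in functional form. It describes the displacements over which $h$ is nearly affine. The defining expression is nonnegative, even and convex in $u$, and vanishes at $0$. Hence $M_h(y,\delta)$ is a closed, symmetric, convex neighborhood of $0$, and
$$
\tfrac12M_h(y,\delta)\subseteq M_h(y,\delta/2)\subseteq M_h(y,\delta). \tag{4}
$$
Adding a convex function to $h$ can only shrink the region.

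**Theorem 3.** *Fix a convex $h:\mathbb R^m\to\mathbb R$ and $\delta>0$, and write $M(y)=M_h(y,\delta)$.*

*(a) If $w\in y+\frac12M(y)$, then $\frac13M(y)\subseteq M(w)\subseteq2M(y)$.*

*(b) If $u\in M(y)$, then $s_h(y+u,p)\le2s_h(y,p)+\delta$ for all $p$.*

*(c) If $M(y)$ is bounded, then $\operatorname{vol}M(y)\cdot\operatorname{vol}\{p:s_h(y,p)\le\delta\}\ge(\delta/2m)^m$.*

*Proof.* After translating and subtracting a supporting affine function, we may assume that $y=0$ and $h\ge h(0)=0$.

(a) Let $u\in M(0)$. Since $2w\in M(0)$, convexity gives
$$
h(w+\tfrac u2)+h(w-\tfrac u2)\le h(2w)+\tfrac12\big(h(u)+h(-u)\big)\le\tfrac32\delta .
$$
The second difference at $w$ with step $u/2$ is therefore at most $\frac32\delta$, and so $u/3\in M(w)$. Conversely, if $u\in M(w)$, then
$$
h(\tfrac u2)+h(-\tfrac u2)\le\tfrac12\big(h(w+u)+h(w-u)\big)+h(-w)\le\tfrac\delta2+h(w)+h(-w)\le\delta .
$$

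(b) We have $s_h(u,p)+s_h(-u,p)\le2s_h(0,p)+\delta$, and $s_h(-u,p)\ge0$.

(c) The second set is $D=\{p:h^*(p)\le\delta\}$. It is compact and convex, and $h^*\ge h^*(0)=0$. Put $r(u)=\max_{p\in D}p^Tu\ge0$.

Suppose that $r(u)\le\delta$. For $p\in D$, we have $p^Tu-h^*(p)\le r(u)$. If $\delta<h^*(p)<\infty$, then $\delta p/h^*(p)\in D$, so $p^Tu-h^*(p)\le0$. Taking the supremum over $p$ gives $h(u)\le r(u)$.

It follows that $r(u)+r(-u)\le\delta$ implies $u\in M(0)$. That is, $\delta(D-D)^\circ\subseteq M(0)$, where $\circ$ denotes the polar. Since $M(0)$ is bounded, $D$ has interior points. Kuperberg (2008) proved that $\operatorname{vol}E\cdot\operatorname{vol}E^\circ\ge\pi^m/m!$ for every origin-symmetric convex body $E\subset\mathbb R^m$. Rogers and Shephard (1957) proved that $\operatorname{vol}(D-D)\le\binom{2m}{m}\operatorname{vol}D$ for every convex body $D$. The product in (c) is therefore at least $(\pi\delta/4)^m/m!\ge(\delta/2m)^m$. ∎

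To keep the regions bounded, we use the auxiliary function $q(y)=\sum_k\psi(y_k)$, where
$$
\psi(t)=\frac{Kt^2}{4U}\quad\text{for }|t|\le2U,\qquad \psi(t)=K(|t|-U)\quad\text{otherwise}.
$$
The function $\psi$ is convex and $K$-Lipschitz, with $K(|t|-U)\le\psi(t)\le K|t|$. Whenever $h-q$ is convex, all the regions $M_h(y,\delta)$ are bounded. The second difference of $\psi$ at $t\in[0,U]$ with step $|u|\le U$ equals $Ku^2/(2U)$. For such $h$, it follows that
$$
M_h(y,\delta)\subseteq[-\tfrac14,\tfrac14]^m\qquad\text{if } U\ge1,\ \ y\in[0,U]^m,\ \ \delta\le \frac K{32U}. \tag{5}
$$

The next theorem says that few separated points are near-optimal for a random cost vector. Its bound does not depend on $\delta$, which is the reason for linear convergence.

**Theorem 4.** *Let $h_0$ and $G$ be convex functions on $\mathbb R^m$ that do not depend on $\xi$ and are $4Km$-Lipschitz in $\|\cdot\|_\infty$. Let $h=h_0+q$ and $\delta>0$. There is a measurable function $W$ with*
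$$
\mathbb E\,W(\xi)^2\le(C_0K/\sigma)^m,
$$
*where $C_0$ is an absolute constant, that has the following property. Suppose that $s_G(y^i,-\xi)\le4\delta$ for $i=1,\dots,N$, and that no point lies in more than $\omega$ of the sets $y^i+\frac12M_h(y^i,\delta)$. Then $N\le\omega W(\xi)$.*

*Proof.* Put
$$
H=h+G,\qquad V(z)=\operatorname{vol}\{p:s_H(z,p)\le\delta\},\qquad R_i=y^i+\tfrac12M_H(y^i,\delta).
$$
Since $M_H\subseteq M_h$, no point lies in more than $\omega$ of the sets $R_i$.

Let $z\in R_i$. Since $M_H\subseteq M_G$, Theorem 3(b) gives $s_G(z,-\xi)\le9\delta$. Parts (a) and (c) give
$$
\operatorname{vol}R_i\ \ge\ 4^{-m}\operatorname{vol}M_H(z,\delta)\ \ge\ \Big(\frac{\delta}{8m}\Big)^m\frac1{V(z)} .
$$
Summing the identities $1=\int_{R_i}dz/\operatorname{vol}R_i$, we obtain $N\le\omega W(\xi)$ with
$$
W(\xi)=\Big(\frac{8m}\delta\Big)^m\int\mathbf 1[s_G(z,-\xi)\le9\delta]\,V(z)\,dz .
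$$

The function $H$ is $9Km$-Lipschitz in $\|\cdot\|_\infty$. Hence $H^*$ is infinite outside the ball $\|p\|_1\le9Km$, whose volume is $(18Km)^m/m!\le(18eK)^m$. Theorem 2 bounds the $L^2$ norm of the integral operator with kernel $\mathbf 1[s_H\le\delta]$. Applying this operator to the indicator of the ball gives
$$
\|V\|_2\le(4\pi e\delta/m)^{m/2}(18eK)^{m/2}.
$$
A second application of Theorem 2, now to $G$ and $9\delta$, gives
$$
\|W\|_2\le\Big(\frac{8m}\delta\Big)^m\Big(\frac{36\pi e\delta}m\Big)^{m/2}\|V\|_2\le(96\pi e)^m(18eK)^{m/2}.
$$
Finally, $\mathbb E\,W(\xi)^2\le\sigma^{-m}\|W\|_2^2$. ∎

We apply this to two convex envelopes. Let $\bar f$ be the supremum of the affine functions that have a slope $p$ with $\|p\|_1\le4Km$ and lie below $f$ on $Y$. Define $G$ in the same way from $f+\phi$. Both are convex and $4Km$-Lipschitz in $\|\cdot\|_\infty$, and neither depends on $\xi$. The function $v-\xi^Ty$ is one of those defining $G$, so $G^*(-\xi)\le-v$. Since $G\le f+\phi$ on $Y$,
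$$
s_G(y,-\xi)\le f(y)+\phi(y)+\xi^Ty-v\qquad\text{for all }y\in Y. \tag{6}
$$

**Theorem 5.** *There is an absolute constant $C$ such that the following hold.*

*(a) For $0<\epsilon\le KU$, the expected number of iterations of Algorithm 1 is at most*
$$
(CK/\sigma)^{m/2}\log_2(2KU/\epsilon).
$$

*(b) If $Y\subseteq\mathbb Z^m$ and $U\ge1$, then Algorithm 1 with $\epsilon=0$ stops at an exact optimum. Its expected number of iterations is at most $(CK/\sigma)^{m/2}\log_2(2U)$.*

*Proof.* We first show that the iterates are separated with respect to $\bar f$. Let $\beta^t$ be a supergradient of $\hat\phi(\cdot|S_t)$ at $y^t$, and put $p^t=-\xi-\beta^t$. By Theorem 1, $\|p^t\|_1\le4Km$. For every $y\in Y$, the supergradient inequality and the choice of $y^t$ give
$$
f(y)-f(y^t)-(p^t)^T(y-y^t)\ \ge\ f(y)+\hat\phi(y|S_t)+\xi^Ty-LB_t\ \ge\ 0. \tag{7}
$$
Hence $\bar f(y^t)=f(y^t)$ and $s_{\bar f}(y^t,p^t)=0$ for every $t$. If $r<t$, then $y^r\in S_t$, so (7) with $y=y^r$ yields
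$$
s_{\bar f}(y^r,p^t)\ \ge\ UB_r-LB_t=(UB_r-v)+(v-LB_t). \tag{8}
$$

(a) Fix $\delta>0$, and consider the iterations with $2\delta<UB_t-LB_t\le4\delta$. By (6), each satisfies $s_G(y^t,-\xi)\le4\delta$. Divide them into two groups: those with $UB_t-v>\delta$, and the others, for which $v-LB_t>\delta$.

If $r<t$ belong to the same group, the right side of (8) exceeds $\delta$. Put $h=\bar f+q$ and $M(y)=M_h(y,\delta)\subseteq M_{\bar f}(y,\delta)$. Theorem 3(b), applied to $\bar f$, shows that
$$
y^r-y^t\notin M(y^t).
$$

Now fix a point $w$, and consider the iterations of one group for which $w\in y^t+\frac12M(y^t)$. By Theorem 3(a), they satisfy $y^t-w\in\frac32M(w)$, and any two of them satisfy $y^r-y^t\notin\frac12M(w)$. The sets $y^t+\frac14M(w)$ are therefore disjoint subsets of $w+\frac74M(w)$. Comparing volumes, there are at most $7^m$ of them.

Theorem 4 applies with $\omega=7^m$. The expected number of iterations in the two groups is thus at most $2\cdot7^m(C_0K/\sigma)^{m/2}$.

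Every iteration that does not stop has its gap in $(\epsilon,3KmU]$. This interval is covered by $\lceil\log_2(3KmU/\epsilon)\rceil$ intervals of the form $(2\delta,4\delta]$. Summing over them proves (a). The final iteration and the factors depending on $m$ are absorbed in $C^{m/2}$, since $K/\sigma\ge\frac12$.

(b) Let $\delta=K/(32U)$. Part (a), with $\epsilon=4\delta$, bounds the number of iterations whose gap exceeds $4\delta$. Its logarithmic factor is $\log_2(16U^2)\le4\log_2(2U)$.

The iterations with gap in $(0,4\delta]$ have distinct iterates, because a repeated iterate has gap zero. These iterates are integer, so the sets $y^t+\frac12M_h(y^t,\delta)$ are disjoint by (5). By (6) and Theorem 4 with $\omega=1$, their expected number is at most $(C_0K/\sigma)^{m/2}$. An iteration with gap zero is the last one, and its solution is optimal. ∎

Algorithm 1 evaluates $\phi$ once per iteration, after $2^m$ initial evaluations. We now show that this number is essentially the least possible. The instance exhibits the cluster effect of Du and Kearfott (1994). The argument is a local perturbation, as used for Lipschitz functions by Bachoc et al. (2021).

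**Theorem 6.** *Let $\sigma\le K/128$ and $0<\epsilon\le\sigma U/16$. There is an instance with $Y=[0,U]^m$ and a convex quadratic $f$ that has the following property for every $\xi\in[-\sigma/2,\sigma/2]^m$. Consider any randomized method that knows $Y$, $f$ and $\xi$, and queries values and superdifferentials of $\phi$. Suppose that, for every concave $K$-Lipschitz $\phi$, it returns a number in $[v-\epsilon,v]$ with probability at least $2/3$. Then its expected number of queries on this instance is at least*
$$
\frac1{36}\Big(\frac K{8\sigma}\Big)^{m/2}\log_2\frac{\sigma U}{16\epsilon}.
$$

*Proof.* After scaling and translating, take $U=1$ and $Y=[-\frac12,\frac12]^m$. Let $\phi(y)=-\frac K2\|y\|_2^2$ on $[-1,1]^m$, with each summand continued linearly outside $[-1,1]$. Let $f(y)=(\frac K2+2\sigma)\|y\|_2^2$. The objective equals $v+2\sigma\|y-y^*\|_2^2$, where $y^*=-\xi/(4\sigma)\in[-\frac18,\frac18]^m$.

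Take $0<r\le\frac14$ with $\sigma r^2\ge\epsilon$, and a point $z$ in the shell $r/2\le\|z-y^*\|_2\le r$. Then $z\in Y$. Let $T_z$ be the tangent of $\phi$ at $z$, and put
$$
\phi_z=\min\{\phi,\ T_z-4\sigma r^2\}.
$$
This function is concave and $K$-Lipschitz. It equals $\phi$ outside the closed ball around $z$ of radius $\rho=r\sqrt{8\sigma/K}\le r/4$. With $\phi_z$ in place of $\phi$, the objective at $z$ is at most $v-2\epsilon$.

The correct outputs for $\phi$ and $\phi_z$ are disjoint, and the two runs agree until the ball is queried. The run on $\phi$ therefore queries the ball with probability at least $1/3$. Integrating over $z$ in the shell, the expected number of queries at a distance in $[r/4,5r/4]$ from $y^*$ is at least
$$
\tfrac13(1-2^{-m})(r/\rho)^m\ge\tfrac16(K/8\sigma)^{m/2}.
$$
These ranges of distances are disjoint for $r=8^{-j}/4$, where $j$ is an integer with $0\le j\le\frac16\log_2(\sigma/16\epsilon)$. Summing over $j$ completes the proof. ∎

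Theorems 5 and 6 match as $\epsilon\to0$, apart from the constant in the base. Taking $\xi=0$ and $\sigma=32\epsilon/U$ in Theorem 6 also shows that unperturbed problems can require $\frac1{36}(KU/256\epsilon)^{m/2}$ evaluations for small $\epsilon$.

## 3. Low-Rank Concave Minimization Problem

Problem (1) is said to have low rank when $m$ is small compared with the total number of variables. Konno et al. (1997) survey parametric and decomposition methods for this case, and Goyal and Ravi (2013) give an approximation scheme for a class of such objectives. A concave function of $m$ linear forms fits the model once the forms are introduced as variables $y$.

Theorem 5 does not by itself give a good running time here, because every iteration adds a binary variable to the MIP. We therefore use many small samples instead of one large sample. The resulting hierarchy of Macbeath regions is similar to the one built by Arya et al. (2017) for polytope membership queries.

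Throughout this section, let $M(y,\delta)=M_h(y,\delta)$ with $h=-\phi+q$. Membership in this set is decided by three evaluations of $\phi$. A *cell of level $\delta$* consists of a center $z$ and vectors $a_1,\dots,a_m$ such that $Q=\operatorname{conv}\{\pm a_i\}$ satisfies
$$
Q\subseteq M(z,\delta)\subseteq3mQ. \tag{9}
$$
The cell *covers* the polytope $z+\frac12Q$, whose vertices we denote by $z^1,\dots,z^{2m}$. Its *grid* $\Lambda$ is the lattice generated by the vectors $a_i/(144m^2)$. Its *value* is
$$
\min_{y\in Y,\ \mu\ge0}\Big\{f(y)+\xi^Ty+\sum_j\mu_j\phi(z^j):\ \sum_j\mu_j=1,\ \sum_j\mu_jz^j=y\Big\}, \tag{10}
$$
or $+\infty$ if this problem is infeasible. In the variables $(x,y,\mu)$, problem (10) has a convex objective and no new integer variables. It is a linear program if $f_0$ and the $g_i$ are affine and all variables are continuous.

> **Algorithm 2.** Set $\delta=8KmU$. Start with one cell, given by $z=0$ and $a_i=2mUe_i$.
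>
> 1. Compute the values of all cells, and let $LB$ be the least. Delete the cells whose value exceeds $LB+\delta$.
> 2. If $\delta\le\epsilon$, stop and return a solution attaining $LB$.
> 3. Start an empty list of new cells. For each remaining cell $(z,Q)$, with grid $\Lambda$, and each $w\in z+(\Lambda\cap\frac12Q)$, do the following.
>    - If $w\in z'+\frac14Q'$ for some new cell $(z',Q')$, skip $w$.
>    - Otherwise, add a new cell with center $w$. Choose its vectors from $\Gamma=\Lambda\cap6mQ\cap M(w,\delta/2)$ so that the absolute value of their determinant is largest.
> 4. Replace the old cells by the new ones, halve $\delta$, and go to step 1.

### 3.1 Complexity Results

Below, $A(m)$ denotes a quantity that depends only on $m$ and may change between statements. Arithmetic operations and comparisons of real numbers have unit cost.

**Theorem 7.** *Let $0<\epsilon\le KU$, and put $\ell=\log_2(2KU/\epsilon)$.*

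*(a) Algorithm 2 returns a feasible solution of cost at most $LB+\epsilon$, and $LB\le v$.*

*(b) The expected number of subproblems (10) and evaluations of $\phi$ is at most $(2m)^{O(m)}(K/\sigma)^{m/2}\ell$. The remaining work takes at most $A(m)(K/\sigma)^m\ell$ expected operations.*

*(c) Suppose that $U\ge1$, that $\epsilon=K/(32U)$, and that (2) has an integer optimal solution $y^*$. Then $y^*$ is obtained by rounding the center of one of the final cells.*

*Proof.* We first verify (9). For the initial cell, the second difference of $h$ at $0$ lies between $2K(\|u\|_1-mU)$ and $4K\|u\|_1$. Hence $Q\subseteq M(0,\delta)\subseteq\frac52Q$.

Consider a point $w$ in step 3, and write $M'=M(w,\delta/2)$. By (4), (9) and Theorem 3(a),
$$
\tfrac16Q\subseteq M'\subseteq6mQ,
$$
so $\Gamma=\Lambda\cap M'$. Round any vector to $\Lambda$ by moving its coefficients in the basis $a_1,\dots,a_m$ toward zero. This maps $\frac12Q$ into itself, and the rounding error lies in
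$$
\frac{1}{144m}Q\subseteq\frac1{24m}M'. \tag{11}
$$
Thus $\frac34M'\subseteq\Gamma+\frac14M'$, and comparing support functions gives $\frac12M'\subseteq\operatorname{conv}\Gamma$. By Cramer's rule, every point of $\Gamma$ has coefficients in $[-1,1]$ in a basis of largest determinant. A cell created at $w$ therefore satisfies $Q'\subseteq M'\subseteq2mQ'$, which implies (9).

Next, the new cells cover every point $y$ covered by a remaining old cell. By (11), step 3 examines some $w$ with $y-w\in\frac1{24m}M(w,\delta/2)$. Some new cell, possibly the one centered at $w$, has $w\in z'+\frac14Q'$. Theorem 3(a) and (9) give $M(w,\delta/2)\subseteq6mQ'$, and hence $y\in z'+\frac12Q'$.

(a) Let $T\ge\phi$ be an affine function that equals $\phi$ at the center of a cell. Theorem 3(b), applied to $-\phi$, gives $\phi(z^j)\ge T(z^j)-\delta$. Every feasible pair in (10) thus satisfies
$$
\phi(y)-\delta\le\sum_j\mu_j\phi(z^j)\le\phi(y). \tag{12}
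$$
A solution attaining $LB$ therefore costs at most $LB+\delta$, so $v\le LB+\delta$. A cell covering an optimal point has value at most $v$, and is not deleted. The initial cell covers $[0,U]^m$. By induction, every optimal point stays covered, and $LB\le v$ at every level.

(b) Fix a level, and write $M(y)=M(y,\delta)$. Number the cells that remain after step 1 in order of creation, with centers $z_i$ and polytopes $Q_i$. By (12), cell $i$ covers a point $y^i\in Y$ of cost at most $LB+2\delta\le v+2\delta$. By (6), $s_G(y^i,-\xi)\le2\delta$.

Fix $w$, and consider the indices with $w\in y^i+\frac12M(y^i)$. Two applications of Theorem 3(a) give
$$
M(y^i)\subseteq3M(w),\qquad \tfrac14M(w)\subseteq M(z_i)\subseteq9M(w).
$$
Hence $z_i-w\in6M(w)$. If $i<j$ are two such indices, step 3 ensures that $z_j-z_i\notin\frac14Q_i$, and $\frac14Q_i$ contains $\frac1{48m}M(w)$. Comparing the volumes of the disjoint sets $z_i+\frac1{96m}M(w)$, there are at most $(576m+1)^m$ such indices.

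Apply Theorem 4 with $h_0=-\phi$. The number $N$ of remaining cells satisfies
$$
\mathbb E N^2\le(576m+1)^{2m}(C_0K/\sigma)^m .
$$
Each of these cells produces $(2m)^{O(m)}$ points $w$. Each new cell needs $(2m)^{O(m)}$ evaluations, $A(m)$ operations and one subproblem. The tests against earlier new cells take at most $A(m)N^2$ operations. There are $\lceil\log_2(8KmU/\epsilon)\rceil+1$ levels, and summing over them proves (b).

(c) Some final cell, with center $z$, covers $y^*$. By Theorem 3(a) and (5),
$$
y^*-z\in\tfrac12M(z,\delta)\subseteq\tfrac32M(y^*,\delta)\subseteq[-\tfrac38,\tfrac38]^m .
$$
Thus $y^*$ is the integer point nearest to $z$. ∎

## 4. Production-Transportation Problem

In the production-transportation problem, $m$ sources with capacities $k_i$ serve $n$ destinations with demands $d_j$. Shipping one unit from $i$ to $j$ costs $c_{ij}\ge0$, and producing the vector $y$ has a concave cost $\phi(y)$. Including the perturbation of the unit production costs, the model is
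$$
\begin{aligned}
\min_{x\ge0,\ y}\quad&\sum_{i,j}c_{ij}x_{ij}+\phi(y)+\xi^Ty\\
\text{subject to}\quad&\sum_jx_{ij}\le y_i\le k_i, && i=1,\dots,m,\\
&\sum_ix_{ij}=d_j, && j=1,\dots,n.
\end{aligned}
\tag{13}
$$
We assume that the problem is feasible, that capacities and demands are integer, and that $U=\max_ik_i\ge1$. The constraint matrix is totally unimodular, and a concave function attains its minimum over a polytope at a vertex. Hence (13) has an integer optimal solution.

Tuy et al. (1996) gave a strongly polynomial algorithm for a concave production-transportation problem with fixed $m$. The degree of the polynomial grows with $m$, and Sinha et al. (2022) observe that methods of this type scale poorly beyond three sources. Kuno and Utsunomiya (2000) developed a branch-and-bound method for separable costs and tested it on
$$
\phi(y)=\sum_i\gamma_i\sqrt{y_i}. \tag{14}
$$
Nagai and Kuno (2005) treated inseparable costs. We show that the growing degree disappears under perturbation, and that it is unavoidable in the worst case.

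### 4.1 Complexity Results

**Theorem 8.** *Under the assumptions of Section 2, problem (13) can be solved exactly with an expected number of operations and evaluations of at most*
$$
A(m)\Big[(K/\sigma)^{m/2}\,n+(K/\sigma)^m\Big]\log_2(2U).
$$
*The same holds for the costs (14), with any $K\ge\max_i\gamma_i$.*

*Proof.* Run Algorithm 2 with $\epsilon=K/(32U)$. Round the center of each final cell, solve (13) with $y$ fixed at that point, and return the best feasible solution found. It is optimal by Theorem 7(c).

Zemel (1984) proved the following. Consider a linear program in nonnegative variables with a fixed number of general constraints, together with constraints prescribing the sums over disjoint groups of variables. Such a program can be solved in a number of operations linear in the number of variables.

After substituting $y=\sum_j\mu_jz^j$, subproblem (10) has this form, with $2m$ general constraints and $n+1$ groups. The problems with fixed $y$ also have this form. Each therefore takes $A(m)n$ operations, and the bound follows from Theorem 7(b).

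For (14), replace $\sqrt{y_i}$ by $y_i$ when $y_i\le1$. The new cost is concave and $K$-Lipschitz, and agrees with (14) at nonnegative integer points. Both problems have integer optimal solutions. The solution found has integer $y$, so it is optimal for (14) as well. ∎

In the single sourcing version, each destination is served by one source. For a fixed assignment, $y$ ranges over a box with integer corners, so it may again be required to be integer. Theorem 5(b) then bounds the expected number of MIPs by $(CK/\sigma)^{m/2}\log_2(2U)$, independently of $n$.

For the worst case, we reduce from the problem of finding a clique of size $r$ in a graph with $N$ vertices. This problem is W[1]-hard in $r$ (Downey and Fellows, 1995). Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $A(r)N^{o(r)}$ for any computable $A$ (Chen et al., 2006).

**Theorem 9.** *Problem (13), with $\xi=0$, rational $c_{ij}$, and the costs (14) with nonnegative integers $\gamma_i$, is W[1]-hard in the parameter $m$. Under ETH, it cannot be solved in time $A(m)L^{o(m)}$ for any computable $A$, where $L$ is the length of the input.*

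*Proof.* Let the vertices be $1,\dots,N$, and let $2\le r\le N$. We encode a choice of vertices in the marginal production costs of the sources.

Put $\alpha_u=u+2Nu^2$. For $u\ne w$, the number $\alpha_u-\alpha_w=(u-w)(1+2N(u+w))$ is nonzero and determines $(u,w)$, since its residue modulo $2N$ determines $u-w$. Let $\mathcal E$ be the set of these numbers over ordered pairs of adjacent vertices. Put
$$
B=r\alpha_N+1,\qquad T_1=\dots=T_r=\{\alpha_1,\dots,\alpha_N\},\qquad T_{r+1}=\{1,\dots,B\}.
$$
For $1\le i<j\le r+1$ and integer $s$, let $\pi_{ij}(s)=1$ if $j\le r$ and $s\notin\mathcal E$, and let $\pi_{ij}(s)=0$ otherwise. For $\tau\in T_1\times\dots\times T_{r+1}$, define
$$
\Phi(\tau)=\sum_{i<j}\pi_{ij}(\tau_i-\tau_j)+\Big(\sum_i\tau_i-B\Big)^2 .
$$
Then $\min\Phi=0$ if the graph has a clique of size $r$, and $\min\Phi\ge1$ otherwise.

We use $m=r+2$ sources. Source $0$ has no production cost. Sources $1,\dots,r+1$ have cost $\gamma\sqrt{y_i}$, with $\gamma$ chosen below. Every capacity equals the total demand. Arcs not specified below receive a unit cost exceeding the cost of some solution that avoids them. An integer optimum never uses such arcs, so we may ignore them.

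For each $1\le i<j\le r+1$ and each integer $s$ with $|s|<B$, create a destination with unit costs $B-s$ from $i$ and $B$ from $j$, and with demand
$$
d_{ijs}=2+2\pi_{ij}(s)-\pi_{ij}(s-1)-\pi_{ij}(s+1)\in\{0,\dots,4\}.
$$
Let $D$ be the sum of these demands. If each source $i$ charges $t_i$ per unit, the least cost of serving these destinations is
$$
P(t)=\sum_{i<j}\sum_sd_{ijs}\big(t_j+B+\min\{t_i-t_j-s,0\}\big).
$$
As functions of an integer $u\in[-B,B]$, the expressions $\sum_sd_{ijs}\min\{u-s,0\}$ and $\pi_{ij}(u)-u^2$ have the same second differences. They therefore differ by an affine function. Using $\sum_{i<j}(\tau_i-\tau_j)^2=(r+1)\sum_i\tau_i^2-(\sum_i\tau_i)^2$, we obtain
$$
\Phi(\tau)=P(\tau)+\sum_iF_i(\tau_i),
$$
where the $F_i$ are univariate quadratics computable in polynomial time.

Choose a multiple $\gamma$ of $2\cdot B!$, of polynomial encoding length, with $\gamma^2\ge8(r+1)B^2(B+1)D^2$. For $t\ge0$, define
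$$
\theta_i(t)=\min_{\tau\in T_i}\Big\{F_i(\tau)-\frac{\gamma^2}{2\tau}+\frac{\gamma^2t}{4\tau^2}\Big\}.
$$
This function is concave and piecewise linear, with positive integer slopes. It can thus be written as
$$
\theta_i(t)=\theta_i(0)+\lambda_{i0}t+\sum_{l}\lambda_{il}\min\{t,b_{il}\},
$$
with positive integers $\lambda_{i0},\lambda_{il}$ and positive rationals $b_{il}$. Create a destination of demand $\lambda_{i0}$, served only by $i$ at cost $0$. For each $l$, create a destination of demand $\lambda_{il}$, served by $i$ at cost $0$ or by source $0$ at cost $b_{il}$. This completes an instance of polynomial size. Let $v$ be its optimal value.

The production costs are nondecreasing, so we may take $y_i=\sum_jx_{ij}$. Substitute $\gamma\sqrt{y_i}=\inf_{t_i>0}\{t_iy_i+\gamma^2/(4t_i)\}$, and minimize over the shipments first. This gives
$$
\begin{aligned}
v+\sum_i\theta_i(0)&=\inf_{t>0}\Big\{P(t)+\sum_i\Big(\frac{\gamma^2}{4t_i}+\theta_i(t_i)\Big)\Big\}\\
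&=\min_\tau\ \inf_{t>0}\Big\{\Phi(\tau)+P(t)-P(\tau)+\sum_i\frac{\gamma^2(t_i-\tau_i)^2}{4t_i\tau_i^2}\Big\}.
\end{aligned}
\tag{15}
$$
Taking $t=\tau$ shows that (15) is at most $\min\Phi$.

For a lower bound, put $\Delta_i=|t_i-\tau_i|$ and $\eta=1/(2(r+1)D)$. We have $P(t)-P(\tau)\ge-D\sum_i\Delta_i$. If $\Delta_i>\eta$, then $\Delta_i/t_i\ge\Delta_i/(B+\Delta_i)\ge\eta/(B+1)$. By the choice of $\gamma$, the $i$th term of the last sum in (15) is then at least $D\Delta_i$. The other indices lose at most $(r+1)D\eta=\frac12$ in total. Hence (15) is at least $\min\Phi-\frac12$.

Thus $v+\sum_i\theta_i(0)$ is at most $0$ if there is a clique of size $r$, and at least $\frac12$ otherwise. Since $m=r+2$, both assertions follow. ∎

## 5. Conclusions

We have shown that noise in $m$ cost coefficients reduces the evaluation complexity of mixed integer concave minimization from a power of $1/\epsilon$ to a logarithm. No smoothness, separability or structure of the constraints is needed. The IA algorithm attains the optimal rate, up to the constant in the base, and is exact when the concave variables are integer. For the production-transportation problem, the same noise turns a W[1]-hard problem into one whose expected running time is linear in the number of destinations.

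The constants in our bounds are large, and we make no claim about running times on particular benchmarks. Theorem 6 shows that an exponential dependence on $m$ is necessary when $\phi$ is given by an oracle. It remains open whether a similar rate holds for concave constraints with perturbed right-hand sides.

## References

Arya, R., Arya, S., da Fonseca, G.D., Mount, D.M. (2019). Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

Arya, S., da Fonseca, G.D., Mount, D.M. (2017). Optimal approximate polytope membership. *Proceedings of SODA 2017*.

Bachoc, F., Cesari, T., Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems* 34.

Bárány, I., Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

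Beier, R., Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 855–881.

Chen, J., Huang, X., Kanj, I.A., Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72, 1346–1367.

Downey, R.G., Fellows, M.R. (1995). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141, 109–131.

Du, K., Kearfott, R.B. (1994). The cluster problem in multivariate global optimization. *Journal of Global Optimization* 5, 253–265.

Ewald, G., Larman, D.G., Rogers, C.A. (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1–20.

Falk, J.E., Hoffman, K.R. (1976). A successive underestimation method for concave minimization problems. *Mathematics of Operations Research* 1, 251–259.

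Falk, J.E., Soland, R.M. (1969). An algorithm for separable nonconvex programming problems. *Management Science* 15, 550–569.

Goyal, V., Ravi, R. (2013). An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters* 41, 191–196.

Kelner, J.A., Nikolova, E. (2007). On the hardness and smoothed complexity of quasi-concave minimization. *Proceedings of FOCS 2007*.

Konno, H., Thach, P.T., Tuy, H. (1997). *Optimization on Low Rank Nonconvex Structures*. Kluwer.

Kuno, T., Utsunomiya, T. (2000). A Lagrangian based branch-and-bound algorithm for production-transportation problems. *Journal of Global Optimization* 18, 59–73.

Kuperberg, G. (2008). From the Mahler conjecture to Gauss linking integrals. *Geometric and Functional Analysis* 18, 870–892.

Macbeath, A.M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics* 56, 269–293.

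Nagai, H., Kuno, T. (2005). A simplicial branch-and-bound algorithm for production-transportation problems with inseparable concave production cost. *Journal of the Operations Research Society of Japan* 48, 97–110.

Pirani, F.M. (2026). DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.

Rogers, C.A., Shephard, G.C. (1957). The difference body of a convex body. *Archiv der Mathematik* 8, 220–233.

Röglin, H., Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. *Proceedings of FOCS 2009*.

Sinha, A., Das, A., Anand, G., Jayaswal, S. (2022). A general purpose exact solution method for mixed integer concave minimization problems. arXiv:2208.09253.

Spielman, D.A., Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51, 385–463.

Stein, E.M. (1956). Interpolation of linear operators. *Transactions of the American Mathematical Society* 83, 482–492.

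Tuy, H. (1964). Concave programming under linear constraints. *Soviet Mathematics Doklady* 5, 1437–1440.

Tuy, H., Ghannadan, S., Migdalas, A., Värbrand, P. (1996). A strongly polynomial algorithm for a concave production-transportation problem with a fixed number of nonlinear variables. *Mathematical Programming* 72, 229–258.

Vavasis, S.A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming* 57, 279–311.

Wechsung, A., Schaber, S.D., Barton, P.I. (2014). The cluster problem revisited. *Journal of Global Optimization* 58, 429–438.

Zemel, E. (1984). An O(n) algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters* 18, 123–128.
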